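# Global Landscape and Convergence for Two-Layer Softmax Regression with Nearly Optimal Overparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention head followed by a feed-forward block computes $h(A_2\,\mathrm{softmax}(A_1x))$, where $A_1\in\mathbb R^{n\times d}$ and $A_2\in\mathbb R^{m\times n}$. Li, Song, Wang and Yin gave a local convergence analysis for a strongly regularized version of the associated regression problem. We analyze the unregularized problem on the whole parameter space, with any number of layers after the softmax.

Let $A_2$ be arbitrary and let $A_1$ be Gaussian with $d\ge C(m+\log n)\log^2n$. We prove that, with high probability, $x\mapsto A_2\,\mathrm{softmax}(A_1x)$ is an open map onto the relative interior of the convex hull of the columns of $A_2$, and that preimages of connected open sets are connected. Hence, for all outer losses at once, the softmax layer creates no local minimum, creates no valley, and does not change the optimal value. There is no assumption on norms or condition numbers. A second-order method steers the output from any initialization to within $\epsilon$ of any target in the hull, in time polynomial in $n$, the initial logits and $\log(1/\epsilon)$.

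More generally, only $C(\sqrt{md}+d^{2/3})\log n$ columns of $A_1$ need to be random. The dimension bound is optimal up to one logarithm for $\log n\le m\le\sqrt n$, since spurious valleys occur at $d=cm\log n$.

## 1 Introduction

Large language models alternate softmax attention with feed-forward layers [VSP+17]. A line of theoretical work studies the optimization of this architecture through small regression problems. The first of these contains only the softmax.

**Definition 1.1** (Softmax regression [DLS23]). For $A_1\in\mathbb R^{n\times d}$, let
$$f(x):=\langle\exp(A_1x),\mathbf 1_n\rangle^{-1}\exp(A_1x).$$
Given $b\in\mathbb R^n$, minimize $\|f(x)-b\|_2^2$.

Deng, Song and Xie [DSX23] placed a ReLU layer before the softmax. Li, Song, Wang and Yin placed a general layer after it, as a step toward deeper models.

**Definition 1.2** (Two-layer regression [LSWY23]). Given also $A_2\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $h:\mathbb R^m\to\mathbb R^m$, minimize $\frac12\|h(A_2f(x))-b\|_2^2$.

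The rows of $A_1$ are the keys, the columns of $A_2$ are the values, and $x$ is the query. We allow any computation after $A_2$.

**Definition 1.3** (Regression with an arbitrary outer loss). Let $\Psi(x):=A_2f(x)$. Given a continuous $F:\mathbb R^m\to\mathbb R$, minimize
$$L(x):=F(\Psi(x)).$$
We write $P$ for the convex hull of the columns of $A_2$ and $P^\circ$ for its relative interior. Note that $\Psi(x)\in P^\circ$ for every $x$.

### 1.1 Motivations and Results

The analysis in [LSWY23] adds a quadratic regularizer large enough to make the objective convex, and starts close to the minimizer. It leaves open what the landscape of $L$ itself looks like, and whether local steps can reach its optimum from a distant start.

The best one can hope for is that $L$ has the same landscape as $F$ on $P^\circ$. This holds when all $n$ logits are free, but that takes about one parameter per token. We show that about one parameter per *output* is enough.

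**Theorem 1.4** (Informal version of Theorem 7.1). *Let $A_2$ be arbitrary. Let $k\ge C(\sqrt{md}+d^{2/3})\log n$ columns of $A_1$ be independent standard Gaussian vectors, and let the other columns be arbitrary. With probability $1-e^{-\Omega(k)}$, the following hold for all $F$ simultaneously.*

- *$\inf L=\min_PF$.*
- *The local minima of $L$ are exactly the preimages of the local minima of $F$ on $P^\circ$.*
- *The connected components of $\{L<a\}$ correspond bijectively to those of $\{z\in P^\circ:F(z)<a\}$.*
- *For smooth $F$, every critical point created by the softmax layer has a direction of negative curvature.*
- *From any $x_0$, polynomially many short second-order steps move the output along a nearly straight line to within $\epsilon$ of any $z\in P$. Their number is polylogarithmic in $1/\epsilon$.*

For a fully Gaussian $A_1$, the condition reads $d\ge C(m+\log n)\log^2n$. Under it, the problem of Definition 1.2 has no spurious local minima and no spurious valleys in two basic cases: $h$ is linear and $b$ is arbitrary, or $h$ is a strictly increasing activation and $b\in h(P)$ (Corollary 7.2). The theorem extends to many sequences that share one parameter vector (Corollary 7.3). It is false at $d=cm\log n$ (Theorem 7.4).

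The proof does not assume that the Jacobian has full rank. A linear functional of the output has gradient $\sum_iw_ig_i$, where the $g_i$ are the random keys and the weights $w_i$ sum to zero. Its Hessian is essentially $\sum_iw_ig_ig_i^\top$. If $w$ is concentrated on few tokens, the gradient is large. If $w$ is spread out, the Hessian has a small trace and a spread spectrum, so it has many negative eigenvalues.

The difficulty is that $w$ depends exponentially on the keys and on an unbounded $x$. We handle this with a net whose size is free of all norms, and with a truncated Gaussian integration by parts in the direction of $x$.

Our main contribution is the landscape theorem. The algorithms are guided by a solution of the outer problem $\min_PF$, and they show that short descent routes exist from every point. Their running time is polynomial but far from input-sparsity time. We do not claim convergence of unguided gradient descent, which may escape to infinity.

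**Roadmap.** Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 computes derivatives. Section 5 states the key property of the Hessian, which is proved in the appendix. Section 6 turns this property into algorithms. Section 7 proves the main theorems, and Section 8 concludes.

## 2 Related Work

**Softmax regression and attention.** The Newton analyses in [DLS23, DSX23, LSWY23] are local and use a convexifying regularizer. Tarzanagh, Li, Thrampoulidis and Oymak [TLTO23] obtain benign attention landscapes from overparameterization, mainly for linear heads and with dimension comparable to the sequence length. They also show that gradient descent can follow suboptimal directions to infinity. The global results in [GSB26, GBB26] concern specific Gaussian tasks. Here the values and the outer network are arbitrary, and $d$ is polylogarithmic in $n$.

**Softmax policies.** The case $m=1$ with linear $F$ is policy optimization for a bandit. Global convergence is known with one parameter per action [MXSS20, AKLM21], and for log-linear policies whose features are compatible with the order of the rewards [LMA+25]. Our features are independent of the rewards. The logarithmic barrier in Section 6.3 is a sparse version of the one in [AKLM21].

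**Landscapes and overparameterization.** Shallow networks with one neuron per sample have no spurious valleys [VBB19]. With fewer neurons, [SC16] treats differentiable local minima of piecewise linear networks under dropout-like noise. Our theorem is a softmax analogue of the Burer–Monteiro theory [BVB16]. The link between openness of a parametrization and preservation of local minima is studied in [LKB25]. Deducing openness from the index of a Hessian is classical in control theory [AS04], and Hessian steps for random equations appear in [MS23].

**Exponential families.** When $A_2=A_1^\top$, Birch's theorem gives surjectivity of $\Psi$ onto $P^\circ$. Related bijectivity criteria for compatible pairs of matrices are given in [MHR19]. For Gaussian keys, *density* of the image in $P$ already follows from neighborliness of Gaussian polytopes [DT05]. To our knowledge, the openness, connectivity and curvature statements are new.

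## 3 Preliminary

**Notations.** Let $\ell:=\log n$. The operations $\circ$, $/$ and $\exp$ act entrywise on vectors, and $e_j$ is the $j$-th standard basis vector. For $H\subseteq[n]$, $w_H$ is $w$ with the entries outside $H$ set to zero, and $G_H$ is the submatrix with rows in $H$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The $j$-th largest eigenvalue is $\lambda_j$. The letters $C,c$ denote positive absolute constants that do not depend on the constant $C_0$ below.

**Definition 3.1** (Setting). Let $n\ge2$, $m\ge1$ and $1\le k\le d\le n$. Fix $A_0\in\mathbb R^{n\times(d-k)}$ and $A_2\in\mathbb R^{m\times n}$. Let $A_1=[A_0\ \ G]$, where $G\in\mathbb R^{n\times k}$ has independent rows $g_i\sim N(0,I_k)$. For a sufficiently large absolute constant $C_0$, assume
$$k\ge C_0(\sqrt{md}+d^{2/3})\,\ell. \tag{1}$$

We work in this setting unless stated otherwise. Since $d\ge k$, (1) implies $k\ge C_0^2m\ell^2$ and $k\ge C_0^3\ell^3$. In particular, $n$ is large.

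For $y\in\mathbb R^k$, $x+y$ means that $y$ is added to the last $k$ coordinates of $x$. The symbols $\nabla_y$ and $\mathrm D_y$ denote derivatives in these coordinates.

**Definition 3.2.** Call $S\subseteq[n]$ *small* if $|S|\le m+1$. For small $S$, define:

- $E_S\subseteq\mathbb R^n$, the span of $\mathbf 1_n$, the rows of $A_2$, and the $e_j$ with $j\in S$;
- $N_S(x):=\{v\in\mathbb R^k:\mathrm D_yf(x)v\perp E_S\}$.

Since $\langle f,\mathbf 1_n\rangle=1$, the subspace $N_S(x)$ has codimension at most $2m+1$.

**Definition 3.3.** For $r,w\in\mathbb R^n$, let
$$w(x,r):=f(x)\circ(r-\langle r,f(x)\rangle\mathbf 1_n),\qquad Q(w):=G^\top\mathrm{diag}(w)G.$$
The entries of $w(x,r)$ sum to zero, and $w(x,r)=0$ only if $r$ is constant.

## 4 Gradient and Hessian

This section expresses the derivatives that we need through a single weight vector.

**Lemma 4.1.** *Assume the following.*

- *$S$ is small, and $\widetilde F(p)$ is a $C^2$ function of $(A_2p,p_S)$ near $p=f(x)$.*
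- *$\phi:=\widetilde F\circ f$, $r:=\nabla\widetilde F(f(x))\in E_S$, and $w:=w(x,r)$.*

*Then:*

- *Part 1. $\nabla_y\phi(x)=G^\top w$.*
- *Part 2. $v^\top\nabla_y^2\phi(x)v=v^\top Q(w)v$ for all $v\in N_S(x)$.*

*The same holds for $\phi=\langle r,f\rangle$ with any $r\in E_S$.*

*Proof.* Let $p=f(x)$. Then
$$\langle r,f(x+y)-p\rangle=\frac{\sum_iw_ie^{\langle g_i,y\rangle}}{\sum_ip_ie^{\langle g_i,y\rangle}}=\langle G^\top w,y\rangle\big(1-\langle G^\top p,y\rangle\big)+\tfrac12y^\top Q(w)y+O(\|y\|_2^3).$$
For $v\in N_S(x)$ we have $\langle G^\top w,v\rangle=0$. This proves both parts for $\langle r,f\rangle$. For general $\widetilde F$, the chain rule adds a quadratic form in the projection of $\mathrm D_yf(x)v$ onto $E_S$. That projection vanishes on $N_S(x)$. ∎

## 5 Hessian Properties

Section 5.1 states the main technical theorem, and Section 5.2 records a local smoothness bound.

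### 5.1 Hessian is Indefinite Where the Gradient is Small

**Theorem 5.1.** *With probability at least $1-e^{-ck}$, we have $\|g_i\|_2^2\le2k$ for all $i$, and the following holds. For every $x\in\mathbb R^d$, small $S$ and $r\in E_S$, the vector $w=w(x,r)$ satisfies at least one of:*

- *$\|G^\top w\|_2\ge2\|w\|_2$;*
- *$v^\top Q(w)v\le-2\|w\|_2$ for some unit vector $v\in N_S(x)$.*

The proof is in Appendices A–E. We call $G$ *good* if these conclusions hold. Through Section 6, $G$ is good and all arguments are deterministic.

### 5.2 Hessian is Locally Lipschitz

**Lemma 5.2.** *Let $\rho(y):=f(x+y)/f(x)$ and $M:=n^3$. For $\|y\|_2\le n^{-2}$:*

- *Part 1. $\|\rho(y)-\mathbf 1_n\|_\infty\le3n^{-3/2}$.*
- *Part 2. The first three derivatives of $\rho$ along any unit vector have Euclidean norm at most $M$.*

*Proof.* Each logit changes by at most $\sqrt{2k}\,n^{-2}\le\sqrt2\,n^{-3/2}$, which gives Part 1.

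Along a unit vector $v$, the first derivative of $\log\rho_i$ is $\langle g_i,v\rangle$ minus its mean under $f(x+y)$. The next two are, up to sign, the second and third central moments. So the $j$-th derivative of $\rho_i$ is $O(k^{j/2})$. The Euclidean norms are therefore $O(\sqrt n\,k^{3/2})\le M$. ∎

## 6 Newton-Type Methods

Section 6.1 inverts the softmax layer locally, and Section 6.2 chains these inversions. Section 6.3 gives a regularizer under which standard approximate Newton methods converge globally.

### 6.1 Update Rule

**Definition 6.1.** Fix $x$, a small set $S$, and a vector $q'\in\mathbb R^n$ whose entries sum to one. Let $p=f(x)$, and let $\Pi$ be the orthogonal projection onto the subspace $\{w(x,r):r\in E_S\}$. Define the residual
$$\mathrm{res}(y):=\Pi\big((f(x+y)-q')/p\big).$$
Start at $y=0$. At a point $y$ with $\delta:=\|\mathrm{res}(y)\|_2>0$, put $w=\mathrm{res}(y)/\delta$ and $\phi=\langle w,\mathrm{res}(\cdot)\rangle$. Update as follows.

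- If $\|\nabla\phi(y)\|_2\ge1$, set $y\leftarrow y-\delta M^{-2}\,\nabla\phi(y)/\|\nabla\phi(y)\|_2$.
- Otherwise, let $v$ minimize $v^\top\nabla^2\phi(y)v$ over unit vectors in $N_S(x+y)$, and set $y\leftarrow y+\sqrt{2\delta}\,M^{-1}v$.

By Cauchy–Schwarz, the residual controls every statistic in $E_S$:
$$|\langle r,f(x+y)-q'\rangle|=|\langle w(x,r),\mathrm{res}(y)\rangle|\le\|w(x,r)\|_2\,\|\mathrm{res}(y)\|_2\qquad(r\in E_S). \tag{2}$$

**Lemma 6.2.** *If $\delta_0:=\|\mathrm{res}(0)\|_2\le n^{-11}$, then:*

- *Part 1. Each update multiplies $\delta$ by at most $1-1/(4M^2)$.*
- *Part 2. The total length of all updates is at most $12M\sqrt{\delta_0}\le n^{-2}$.*

*In particular, the iterates converge to a zero of the residual.*

*Proof.* Each step has length at most $\sqrt{2\delta}/M$. As long as Part 1 has held, the steps up to and including the current one have total length at most $8\sqrt2\,M\sqrt{\delta_0}$. So by induction we may use Lemma 5.2, and it suffices to prove Part 1.

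Write $w=p\circ r$ with $r\in E_S$ and $\langle r,p\rangle=0$. Then $\phi(y)=\langle r,f(x+y)-q'\rangle$, and
$$w(x+y,r)=\rho(y)\circ w-\langle w,\rho(y)-\mathbf 1_n\rangle f(x+y).$$
By Lemma 5.2, this vector has norm at least $1/2$. If $\|\nabla\phi(y)\|_2<1$, Theorem 5.1 and Lemma 4.1 therefore give $v^\top\nabla^2\phi(y)v\le-1$. The first derivative of the residual along this $v$ vanishes.

In both cases, Taylor's theorem writes the new residual as
$$\delta w+\delta M^{-2}u+\mathrm{Rem},\qquad\langle w,u\rangle\le-1,\quad\|u\|_2\le M.$$
Here $u$ is the first directional derivative in the first case, and the second directional derivative in the second case. The remainder is at most $\delta^2/(2M^3)$ or $(2\delta)^{3/2}/(6M^2)$, respectively. Both bounds are at most $\delta/(4M^2)$. Finally,
$$\|w+M^{-2}u\|_2\le\sqrt{1-M^{-2}}\le1-\frac1{2M^2}.\qquad∎$$

### 6.2 Following a Segment

Fix a target $z\in P$, and let $D:=\mathrm{diam}(P)$. By Carathéodory's theorem, $z=A_2q$ for a probability vector $q$ with small support $S$. Define
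$$\kappa(x):=\min_{j\in S}f_j(x)/q_j\in(0,1].$$
Since $f(x)\ge\kappa(x)q$ entrywise,
$$\|\Psi(x)-z\|_2\le(1-\kappa(x))D. \tag{3}$$

**Definition 6.3** (Stage). Let $0<\eta\le n^{-12}$ and $0\le\epsilon<1$. At $x$, put $\theta=\eta\kappa(x)$ and $q'=(1-\theta)f(x)+\theta q$. Run the updates of Definition 6.1 until $\delta\le\theta\epsilon/4$, and move to $x+y$. If $\epsilon=0$, take the limit of the updates, and call the stage *exact*.

**Lemma 6.4.** *Let $x_0,x_1,\dots$ be produced by successive stages, with weights $\theta_i$ and with $\kappa_i=\kappa(x_i)$. Then:*

- *Part 1. Each stage is well defined, and $\|x_{i+1}-x_i\|_2\le12M(\eta\sqrt n)^{1/2}\le n^{-2}$.*
- *Part 2. $\|\Psi(x_{i+1})-(1-\theta_i)\Psi(x_i)-\theta_iz\|_2\le\theta_i\epsilon D/4$.*
- *Part 3. If $\kappa_i\le1-\epsilon$, then $\kappa_{i+1}\ge\kappa_i+\frac\eta2\kappa_i(1-\kappa_i)$.*

*Parts 1 and 2 remain true if a stage uses a smaller weight.*

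*Proof.* Let $p=f(x_i)$.

**Proof of Part 1.** Since $\Pi\mathbf 1_n=0$,
$$\delta_0=\theta_i\|\Pi(q/p)\|_2\le\theta_i\sqrt n/\kappa_i\le\eta\sqrt n\le n^{-11}.$$
Apply Lemma 6.2.

**Proof of Part 2.** For a unit vector $u\in\mathbb R^m$, we have $\|w(x_i,A_2^\top u)\|_2\le D$. Apply (2).

**Proof of Part 3.** For $j\in S$, we have $\|w(x_i,e_j)\|_2=p_j\|e_j-p\|_2\le2p_j$. By (2),
$$f_j(x_{i+1})\ge(1-\theta_i-\theta_i\epsilon/2)p_j+\theta_iq_j.$$
Dividing by $q_j$ gives $\kappa_{i+1}\ge\kappa_i+\theta_i(1-\kappa_i-\epsilon/2)\ge\kappa_i+\theta_i(1-\kappa_i)/2$. ∎

### 6.3 Regularization and Hessian Approximation

The next lemma replaces the large quadratic regularizer of [LSWY23] by a barrier of arbitrarily small weight. Let $a_1,\dots,a_n$ be the columns of $A_2$.

**Lemma 6.5.** *Assume the following.*

- *$F$ is convex and $C^2$, $S$ is small and nonempty, and $\tau>0$.*
- *$L_{\rm tot}(x):=L(x)-\tau\sum_{j\in S}\log f_j(x)$.*
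- *$\|\nabla L_{\rm tot}(x)\|_2\le\tau$ and $\nabla^2L_{\rm tot}(x)\succeq-\tau I$.*

*Then $L(x)\le F(z')+\tau|S|$ for every $z'\in\mathrm{conv}\{a_j:j\in S\}$.*

*Proof.* Let $p=f(x)$ and $z=\Psi(x)$. Lemma 4.1 applies with $r=A_2^\top\nabla F(z)-\tau\sum_{j\in S}e_j/p_j$. Either alternative of Theorem 5.1 gives $\|w(x,r)\|_2\le\tau/2$. For $j\in S$,
$$w(x,r)_j=p_j\big(\langle\nabla F(z),a_j-z\rangle+\tau|S|\big)-\tau.$$
Hence $\langle\nabla F(z),a_j-z\rangle\ge-\tau|S|$ for all $j\in S$. Convexity finishes the proof. ∎

Take $S$ to support a minimizer of $F$ on $P$, and take $\tau=\epsilon/(m+1)$. Every point as in the lemma is then $\epsilon$-optimal for the *unregularized* loss. If $F$ is $C^3$, then $L_{\rm tot}$ is bounded below and has globally Lipschitz gradient and Hessian. For such functions, cubic-regularized Newton finds such a point from any start, even with suitably approximate Hessians. Its iteration count is polynomial in $1/\tau$, the Lipschitz constants and the initial gap [NP06, XRM20].

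## 7 Main Results

We now combine these lemmas.

> **Algorithm 1.** Input: $x_0\in\mathbb R^d$, $z\in P$, $\epsilon\in(0,1)$.
>
> 1. Find a basic solution $q$ of $A_2q=z$, $\langle q,\mathbf 1_n\rangle=1$, $q\ge0$. Let $S$ be its support.
> 2. Set $x\leftarrow x_0$ and $\eta\leftarrow n^{-12}$.
> 3. While $\kappa(x)<1-\epsilon$, perform one stage (Definition 6.3).
> 4. Return $x$.

We work in exact real arithmetic. An update needs $\mathrm{poly}(n)$ arithmetic operations and exponentials, and at most one eigenvector computation. We have not optimized the exponents below.

**Theorem 7.1** (Formal version of Theorem 1.4). *In the setting of Definition 3.1, the following hold with probability at least $1-e^{-ck}$.*

- *Part 1. The map $\Psi:\mathbb R^d\to P^\circ$ is open and onto. The preimage of every connected open subset of $P^\circ$ is connected.*
- *Part 2. For every continuous $F$, $\inf L=\min_PF$. A point $x$ is a local minimum of $L$ if and only if $\Psi(x)$ is a local minimum of $F|_{P^\circ}$. For every $a$, $\Psi$ induces a bijection between the components of $\{L<a\}$ and those of $\{z\in P^\circ:F(z)<a\}$.*
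- *Part 3. Let $F$ be $C^2$ near $\Psi(x)$. If $\nabla L(x)=0$ and $\Psi(x)$ is not a critical point of $F|_{P^\circ}$, then $\nabla^2L(x)$ has a negative eigenvalue.*
- *Part 4. For any input, let $T:=\|A_1x_0\|_\infty+\log(n/\epsilon)$. Algorithm 1 stops after $O(n^{12}T)$ stages of $O(n^6T)$ updates each. Every stage moves $x$ by at most $n^{-2}$ and ends with $\Psi(x)$ within $\epsilon D/4$ of the segment $[\Psi(x_0),z]$. The returned point satisfies $\|\Psi(x)-z\|_2\le\epsilon D$.*

*Proof.* By Theorem 5.1, we may assume that $G$ is good.

**Proof of Part 1.** *Open.* Fix $x$ and take $S=\emptyset$. As $z'\to\Psi(x)$ in $P^\circ$, we can choose $q'\to f(x)$ with $A_2q'=z'$ and $\langle q',\mathbf 1_n\rangle=1$. Then $\delta_0\to0$. Lemma 6.2 and (2) give $y\to0$ with $\Psi(x+y)=z'$.

*Onto.* Fix $x_0$, and let $z'\in P^\circ$ differ from $\Psi(x_0)$. Extend the segment from $\Psi(x_0)$ slightly beyond $z'$ to a point $z\in P$. Run exact stages toward $z$. By Lemma 6.4 and (3), the outputs move along the segment and converge to $z$. Some stage reaches or passes $z'$. Reducing its weight makes it land exactly on $z'$.

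*Connected preimages.* Let $U\subseteq P^\circ$ be open and connected. We first show that two points $x,x'$ with the same image $z\in U$ lie in one component of $\Psi^{-1}(U)$.

Run exact stages from both points toward $z$, using the same $q$. Every iterate has output exactly $z$, and $\kappa\to1$ along both sequences. The map $\Psi$ is Lipschitz, and the steps tend to zero with $\eta$. So for small $\eta$, both polygonal paths stay in $\Psi^{-1}(U)$.

By (3), the set $\{\kappa\ge1-\delta\}$ lies in $\Psi^{-1}(U)$ for small $\delta>0$. It is convex, because every $\log f_j$ is concave. Both paths enter it, so $x$ and $x'$ lie in one component.

Thus the images of the components of $\Psi^{-1}(U)$ are pairwise disjoint. They are also open and cover $U$. Since $U$ is connected, there is only one component.

**Proof of Part 2.** The first claim follows from surjectivity and the density of $P^\circ$ in $P$. The second follows from continuity and openness. For the third, apply Part 1 to each component of $\{z\in P^\circ:F(z)<a\}$.

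**Proof of Part 3.** Since $\Psi(x)$ is not critical, $r=A_2^\top\nabla F(\Psi(x))$ is not constant. So $w=w(x,r)\ne0$, while $G^\top w=0$ by Lemma 4.1. The second alternative of Theorem 5.1 holds, and Lemma 4.1 gives a direction of negative curvature.

**Proof of Part 4.** We have $\log(1/\kappa(x_0))\le2\|A_1x_0\|_\infty+\log n$. By Lemma 6.4, each stage multiplies $\kappa$ by at least $1+\eta/4$ while $\kappa\le1/2$. Afterwards it multiplies $1-\kappa$ by at most $1-\eta/4$. This bounds the number of stages.

Each stage has $\log(4/(\theta\epsilon))=O(T)$, so Lemma 6.2 bounds its number of updates. The distance to the segment follows by induction from Part 2 of Lemma 6.4. The final error follows from (3). ∎

The event above does not depend on $F$. In particular, the labels may depend on $G$.

**Corollary 7.2** (Two-layer regression). *Let $G$ be good, and assume one of the following.*

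- *$F$ is convex. This includes Definition 1.2 with linear $h$ and arbitrary $b$.*
- *$F(z)=\frac12\|h(z)-b\|_2^2$, where $h$ applies a continuous strictly increasing function to each coordinate and $b\in h(P)$.*

*Then every local minimum of $L$ is global, and every set $\{L<a\}$ is connected. If $F$ is $L_F$-Lipschitz on $P$ and $z^*$ minimizes it there, then Algorithm 1 with target $z^*$ returns $x$ with $L(x)\le\inf L+\epsilon L_FD$, from any $x_0$.*

*Proof.* In both cases, $F$ is nonincreasing along the segment from any $z\in P^\circ$ to $z^*$. It drops immediately unless $z$ is optimal. So all local minima of $F|_{P^\circ}$ are global.

For $a>F(z^*)$, these segments join every point of $\{z\in P^\circ:F(z)<a\}$ to the intersection of $P^\circ$ with a small ball around $z^*$. That intersection is convex and lies in the sublevel set. Now apply Theorem 7.1. ∎

**Corollary 7.3** (Many sequences). *Partition the rows of $A_1$ into $N$ sequences. Give sequence $j$ its own softmax and a fixed value matrix with $m_j$ rows, whose columns have convex hull $P_j$. If (1) holds with $m=\sum_j(m_j+1)$, then Parts 1–3 of Theorem 7.1 hold for the joint output, with $P=\prod_jP_j$.*

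*Proof.* Append a row of ones to each value matrix, and apply Theorem 7.1 to the resulting block-diagonal matrix. The relative interior of its column hull consists of the points $(\pi_jz_j,\pi_j)_{j\le N}$, where $\pi$ is a positive probability vector and $z_j\in P_j^\circ$. It is therefore diffeomorphic to the product of an open simplex with $\prod_jP_j^\circ$.

The joint output is $\Psi$ followed by projection to the second factor. This projection is a surjective submersion, and its preimages of connected sets are connected. ∎

Thus $O((N+\log n)\log^2n)$ Gaussian features suffice for $N$ scalar labels. We next show that the dimension cannot be reduced much.

**Theorem 7.4** (Lower bound). *Let $m\le\sqrt n$ and $C\log n\le d\le\frac18m\log n$. Let $A_1\in\mathbb R^{n\times d}$ be standard Gaussian and $A_2=[I_m\ \ 0]$. With probability $1-o(1)$ as $n\to\infty$, there is a convex quadratic $F$ such that $\inf L=0$, but $L>1/4$ on some component of $\{L<2\}$.*

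*Proof.* Let $g_i$ be the rows of $A_1$, and let $X$ be the closure of the image of $\Psi$. Since $d\ge C\log n$, with high probability $\langle g_i,g_j\rangle<\|g_i\|_2^2$ for all $i\ne j$. Sending $x$ to infinity along $g_i$ shows that $e_1,\dots,e_m\in X$.

With high probability, $\bar g:=\frac1m\sum_{i\le m}g_i$ has $\|\bar g\|_2^2\le2d/m\le\frac14\log n$. Every halfspace containing $\bar g$ then has Gaussian measure at least $n^{-1/4}$. By the $\epsilon$-net theorem [HW87], $O(dn^{1/4}\log n)$ independent samples meet all halfspaces of this measure with high probability. The $n-m$ remaining keys are enough.

So for every $x$, some $j>m$ has
$$\langle g_j,x\rangle\ge\langle\bar g,x\rangle\ge\min_{i\le m}\langle g_i,x\rangle.$$
Hence $1-\sum_iz_i\ge\min_iz_i$ on $X$. This excludes $\frac1m\mathbf 1_m$, so the compact set $X$ is not convex.

Choose $z,z'\in X$ whose midpoint is outside $X$. Let $\psi$ be affine with $\psi(z)=0$ and $\psi(z')=1$. Let $F$ be $\psi^2$ plus a multiple of the squared distance to the line through $z$ and $z'$. For a large multiple, $F>2$ on $X\cap\{\psi=1/2\}$.

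Since $F(z)=0$, we have $\inf L=0$. Since $F(z')=1$, some component of $\{L<2\}$ contains a point with $\psi\circ\Psi>1/2$. This inequality holds throughout that component, so $L>1/4$ there. ∎

**Remark 7.5.** The values cannot be chosen after seeing $G$. If $A_1=G$ and $n\ge\binom{d+2}2$, then almost surely some $r$ satisfies $\langle r,\mathbf 1_n\rangle=0$, $G^\top r=0$ and $Q(r)=I$. For $A_2=r^\top$, the map $\Psi$ has a strict local minimum at $0$ and is not open.

## 8 Conclusion

A softmax layer with random keys and nearly as few parameters as outputs adds no local minima and no valleys, whatever network follows it. This gives a global description of the regression problem of [LSWY23] and of its deeper extensions, in the overparameterized regime. Three questions remain: closing the gap between $m\log n$ and $m\log^2n$, treating non-Gaussian keys, and following the descent routes in nearly input-sparsity time.

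# Appendix

**Roadmap.** Appendix A collects standard tools. Appendix B builds a net for the weight vectors. Appendices C and D bound the gradient and the Hessian at one net point. Appendix E combines these bounds.

## A Preliminary

**Fact A.1** (See [DS01, Ver18]). Let $\Gamma$ be an $a\times b$ standard Gaussian matrix.

1. A $\beta$-Lipschitz function of $\Gamma$ exceeds its mean by $\beta\sqrt{2\tau}$ with probability at most $e^{-\tau}$.
2. Except with probability $2e^{-\tau^2/2}$, we have $\|\Gamma\|\le\sqrt b+\sqrt a+\tau$ and, if $a\le b$, $\sigma_{\min}(\Gamma)\ge\sqrt b-\sqrt a-\tau$.
3. For a fixed matrix $Z$, $\mathbb E\|Z\Gamma\|\le\|Z\|_F+\sqrt b\,\|Z\|$.
4. For independent standard Gaussians $\zeta_j$, we have $|\sum_j\alpha_j(\zeta_j^2-1)|\le C(\sqrt\tau\|\alpha\|_2+\tau\|\alpha\|_\infty)$ except with probability $2e^{-\tau}$.

Apply item 2 to every $G_H$ with $\tau=2\sqrt{|H|\ell}+\sqrt k/10$. By a union bound, the following event $\mathcal E$ has probability at least $1-e^{-ck}$. Here $k_0:=\lfloor c_0k/\ell\rfloor\ge1$ for a small absolute constant $c_0$.

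- (E1) $\|G_H\|^2\le C(k+|H|\ell)$ for all $H$.
- (E2) If $1\le|H|\le k_0$, the singular values of $G_H$ lie in $[\sqrt{k/2},\sqrt{2k}]$.

On $\mathcal E$ we have $\|g_i\|_2^2\le2k$ and $\|G\|\le2n$. Integrating (E1) over the level sets of $|v|$ and applying Cauchy–Schwarz gives, for all $v\in\mathbb R^n$ and unit $u$,
$$\sum_i|v_i|\,|\langle g_i,u\rangle|\le C\sqrt{\|v\|_1\,(k\|v\|_\infty+\ell\|v\|_1)}. \tag{4}$$

We measure how spread out a vector is by the classical interpolation norm
$$K(w):=\max\{\langle\zeta,w\rangle:\|\zeta\|_\infty\le1,\ \|\zeta\|_2\le\sqrt k\}.$$

**Fact A.2.**

1. $\|w_H\|_1\le\max\{1,\sqrt{|H|/k}\}\,K(w)$.
2. If $v$ is $w$ with its $k$ largest entries (in absolute value) deleted, then $\|v\|_2\le K(w)/\sqrt k$.
3. If $N:=\sum_i\min\{w_i^2/\theta^2,1\}\ge k$, then $K(w)\ge\theta\sqrt{kN}$.

*Proof.* For item 1, test a multiple of $\mathrm{sign}(w_H)$. It follows that $\|v\|_\infty\le K(w)/k$ in item 2. If item 2 failed, $\sqrt k\,v/\|v\|_2$ would be feasible with value above $K(w)$. For item 3, test $\zeta_i=\sqrt{k/N}\,\mathrm{sign}(w_i)\min\{|w_i|/\theta,1\}$. ∎

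## B A Net for the Weights

Let $\mathcal W:=\{\exp(A_1x)\circ r:x\in\mathbb R^d,\ r\in E_S,\ S\text{ small}\}$. This set is closed under scaling and contains every $w(x,r)$ in Theorem 5.1.

**Lemma B.1.** *There is a deterministic set $\mathcal N\subset\mathbb R^k\times\mathbb R^n$ of size $n^{O(d)}$ with the following property. On $\mathcal E$, outside an event of probability $n^{-d}$, every $w\in\mathcal W$ with $\|w\|_\infty=1$ satisfies*
$$\|w-\alpha\circ\exp(Gy')\|_\infty\le n^{-6}\quad\text{for some }(y',\alpha)\in\mathcal N.$$

*Proof.* Write $x=(x^0,y)$ with $y\in\mathbb R^k$. The conclusion is a closed condition and $\mathbf 1_n\in E_S$, so we may assume that $r$ has no zero entry. Let $R=n^{40}$.

**Step 1: removing cancellation.** Let the columns of $V$ be a basis of $E_S$. Among sets $J$ of $\dim E_S$ rows, choose one maximizing $|\det V_J|/\prod_{j\in J}|r_j|$. This is the usual maximum-volume basis.

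Put $B=VV_J^{-1}$. Then $r_i=\sum_{j\in J}B_{ij}r_j$, and Cramer's rule gives $|B_{ij}r_j|\le|r_i|$. Hence
$$w_i=\sum_{j:B_{ij}\ne0}\pm\exp\big(\langle g_i,y\rangle+\psi_{ij}(\vartheta)\big),\qquad\psi_{ij}(\vartheta):=(A_0x^0)_i+\log|r_j|+\log|B_{ij}|, \tag{5}$$
and every term has absolute value at most $|w_i|\le1$.

Here $\vartheta=(x^0,(\log|r_j|)_{j\in J})$ has dimension at most $d$, and $\psi_{ij}$ is affine. The functions $\psi_{ij}$ and the signs in (5) depend only on the *chart* $(S,J,\mathrm{sign}(r_J))$. There are at most $n^d$ charts.

**Step 2: $\|y\|_2\le R$.** Choose $y'$ near $y$ from an $n^{-9}$-net of this ball. Then $|\langle g_i,y-y'\rangle|\le n^{-8}$. Also $|\langle g_i,y\rangle|,|\langle g_i,y'\rangle|\le nR$, so $\psi_{ij}(\vartheta)\le nR$.

In each chart, consider the hyperplanes $\psi_{ij}=\tau$ for $\tau\in n^{-8}\mathbb Z\cap[-2nR,2nR]$. These $n^{O(1)}$ hyperplanes define $n^{O(d)}$ cells of all dimensions. Fix a point $\vartheta'$ in each cell, and put $\alpha_i=\sum_j\pm e^{\psi_{ij}(\vartheta')}$. Include all resulting pairs $(y',\alpha)$ in $\mathcal N$.

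Replace $(y,\vartheta)$ by $(y',\vartheta')$ in (5), with $\vartheta'$ from the cell of $\vartheta$. Each term either changes by a factor within $e^{\pm2n^{-8}}$, or is at most $e^{-nR}$ both before and after. So $w_i$ changes by at most $n^{-6}$.

**Step 3: $\|y\|_2>R$.** We claim that fewer than $3d$ entries of $w$ exceed $n^{-6}$ in absolute value. Otherwise, take a set $I$ of $3d$ such entries. For each $i\in I$, some term $j(i)$ of (5) has absolute value in $[n^{-7},1]$. Thus
$$|\langle g_i,y\rangle+\psi_{i,j(i)}(\vartheta)|\le7\ell.$$
As $\vartheta$ varies, the vectors $(\psi_{i,j(i)}(\vartheta))_{i\in I}$ span a subspace $Y$ of dimension at most $d+1$. Round $y/\|y\|_2$ to a point $u$ of a $1/R$-net of the sphere. Then
$$\mathrm{dist}(G_Iu,Y)\le(7\ell\sqrt n+2n)/R\le n^{-38}.$$

For a fixed chart and fixed $I$, $j(\cdot)$ and $u$, this has probability at most $n^{-38(2d-1)}$. There are at most $n^d\cdot n^{6d}\cdot n^{41d}$ choices. So the claim fails with probability at most $n^{-d}$.

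To cover this case, include in $\mathcal N$ all pairs $(0,\alpha)$ where $\alpha$ is $3d$-sparse with entries in $n^{-6}\mathbb Z\cap[-1,1]$. ∎

Fix $t:=C_1d\ell$, where $C_1\ge1$ is an absolute constant such that $|\mathcal N|\le e^{t/2}$. Define
$$\gamma:=\sqrt{t/k}\ge1,\qquad s:=2m+2+\lceil t/k\rceil.$$
By (1),
$$st\ell\le C\,(md\ell^2+d^2\ell^3/k)\le Ck^2/C_0^2. \tag{6}$$
In particular, $s\le k/8$.

In Appendices C and D we fix one pair $(\beta u,\alpha)\in\mathcal N$, with $\beta\ge0$ and $\|u\|_2=1$. We put
$$\xi:=Gu,\qquad w_i:=\alpha_ie^{\beta\xi_i},\qquad K:=K(w).$$
The restriction of $G$ to $u^\perp$ is independent of $\xi$, and hence of $w$.

## C Gradient

We first control the direction $u$, where the keys and the weights are dependent.

**Lemma C.1.** *Let $\Lambda:=2\sqrt\ell$. Except with probability $Ce^{-t}$, there is a set $H$ with $|H|\le30t$ such that $|\xi_i|\le\Lambda$ outside $H$ and*
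$$\Big|\sum_{i\notin H}w_i\xi_i\Big|\le C\sqrt\ell\,\big(\gamma K+|\langle w,\mathbf 1_n\rangle|\big).$$

*Proof.* The set $H_0=\{i:|\xi_i|>\Lambda\}$ has expected size at most one. So $|H_0|\le10t$ except with probability $e^{-t}$. If $\alpha$ has at most $10t$ nonzero entries, take $H=H_0\cup\mathrm{supp}(\alpha)$.

Otherwise, choose a deterministic $\theta>0$ such that $N=\sum_i\min\{w_i^2/\theta^2,1\}$ has mean $10t$. By Chernoff's bound, $5t\le N\le20t$ except with probability $2e^{-t}$. Let $H=H_0\cup\{i:|w_i|>\theta\}$. Then $|H|\le30t$, and Fact A.2 gives
$$\theta t\le\gamma K,\qquad\|w_H\|_1\le6\gamma K.$$

Let $Y_i=w_i(\xi_i-\beta)\mathbf 1[i\notin H]$. These variables are independent. They satisfy $|Y_i|\le\theta(\Lambda+\beta)$ and $\sum_i\mathbb EY_i^2\le10t\theta^2(\Lambda+\beta)^2$.

To bound their means, let $\varphi$ be the standard Gaussian density. The event $i\notin H$ is either empty or of the form $\xi_i\in[-\Lambda,\tau_i]$ with $\tau_i\le\Lambda$. Since
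$$(\xi-\beta)e^{\beta\xi}\varphi(\xi)=-\frac{\mathrm d}{\mathrm d\xi}\big(e^{\beta\xi}\varphi(\xi)\big),$$
we get $|\mathbb EY_i|\le\theta(\varphi(\tau_i)+\varphi(\Lambda))$.

Here $\varphi(\Lambda)\le n^{-2}$. If $\tau_i<\Lambda$, the Mills ratio bound gives
$$\varphi(\tau_i)\le(1+\Lambda)\Pr[\xi_i>\tau_i]=(1+\Lambda)\Pr[|w_i|>\theta].$$
These probabilities sum to at most $10t$, so $\sum_i|\mathbb EY_i|\le C\Lambda\theta t$.

Apply Bernstein's inequality to $\sum_iY_i$ and to $\sum_i\mathrm{sign}(\alpha_i)Y_i$. Except with probability $4e^{-t}$,
$$\Big|\sum_{i\notin H}w_i(\xi_i-\beta)\Big|+\Big|\sum_{i\notin H}|w_i|(\xi_i-\beta)\Big|\le C(\Lambda+\beta)\gamma K. \tag{7}$$

If $\beta\le2\Lambda$, the lemma follows from the first term of (7), because $|\sum_{i\notin H}w_i|\le|\langle w,\mathbf 1_n\rangle|+6\gamma K$.

If $\beta>2\Lambda$, then $\beta-\xi_i\ge\beta/2$ outside $H$. The second term of (7) gives $\sum_{i\notin H}|w_i|\le C\gamma K$. The lemma follows since $|\xi_i|\le\Lambda$ there. ∎

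**Lemma C.2.** *On $\mathcal E$, outside an event of probability $Ce^{-t}$,*
$$\|G^\top w\|_2\ge\sqrt{k/2}\,\|w\|_2-C\sqrt\ell\,\big(\gamma K+|\langle w,\mathbf 1_n\rangle|\big).$$

*Proof.* Let $I$ index the $k_0$ largest entries of $|w|$, and let $v=w-w_I$. By Fact A.2,
$$\|w_I\|_1\le K,\qquad\|v\|_\infty\le\frac{C\ell K}k,\qquad\|v\|_2^2\le\|v\|_\infty K+\frac{K^2}k\le\frac{C\ell K^2}k.$$
By (E2), $\|G^\top w_I\|_2\ge\sqrt{k/2}\,\|w\|_2-C\sqrt\ell K$. It remains to bound $G^\top v$.

Given $\xi$, its component in $u^\perp$ has law $N(0,\|v\|_2^2I_{k-1})$. Except with probability $e^{-t}$, this component has norm at most $C\sqrt t\|v\|_2\le C\sqrt\ell\,\gamma K$.

With $H$ from Lemma C.1, the component along $u$ is
$$\langle v,\xi\rangle=\sum_{i\notin H}w_i\xi_i-\sum_{i\in I\setminus H}w_i\xi_i+\langle v_H,\xi\rangle.$$
Lemma C.1 bounds the first sum. The second is at most $\Lambda K$ in absolute value. The third is at most $C\sqrt\ell\,\gamma K$ by (4), since $\|v_H\|_1\le6\gamma K$ and $k\|v\|_\infty\le C\ell K$. ∎

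## D Hessian

We show that a spread weight vector gives a Hessian with many positive eigenvalues.

**Lemma D.1.** *Let $B$ be a fixed matrix with $n$ rows and singular value vector $\sigma$. Let $\Gamma$ be an $n\times k'$ standard Gaussian matrix with $k/3\le k'\le k$. Except with probability $e^{-t}$,*
$$\|B^\top\Gamma\|_*\ge\tfrac1{12}\sqrt k\,K(\sigma)-\sqrt{2t}\,\|B\|_F.$$

*Proof.* By rotation invariance, assume $B=\mathrm{diag}(\sigma)$. Let $\zeta\ge0$ attain $K(\sigma)$, let $Z=\mathrm{diag}(\zeta)$, and let $\Gamma_i$ be the rows of $\Gamma$. Then
$$\sum_i\sigma_i\zeta_i\|\Gamma_i\|_2^2=\langle B\Gamma,Z\Gamma\rangle\le\|B\Gamma\|_*\,\|Z\Gamma\|.$$
By concavity, the square root of the left side has mean at least $\sqrt{K(\sigma)}\,\mathbb E\|\Gamma_1\|_2\ge\sqrt{K(\sigma)k'/2}$.

Fact A.1 gives $\mathbb E\|Z\Gamma\|\le2\sqrt k$. By Cauchy–Schwarz, $\mathbb E\|B\Gamma\|_*\ge K(\sigma)k'/(4\sqrt k)$. Finally, $\Gamma\mapsto\|B\Gamma\|_*$ is $\|B\|_F$-Lipschitz, so Gaussian concentration applies. ∎

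**Lemma D.2.** *Let $\nu:=\sqrt s\,\|w\|_2+|\langle w,\mathbf 1_n\rangle|$. There is an absolute constant $C_2$ such that, except with probability $Ce^{-t}$,*
$$K\ge C_2\nu\quad\Longrightarrow\quad\lambda_s(Q(w))\ge cK.$$

*Proof.* Condition on $\xi$, and assume $w\ne0$. Let $\Gamma\in\mathbb R^{n\times(k-1)}$ be the restriction of $G$ to $u^\perp$. Delete the $s$ largest entries of $w$ in absolute value to obtain $v$. Then
$$\|v\|_2\le\nu/\sqrt s,\qquad\|v\|_\infty\le\nu/s,\qquad|\langle v,\mathbf 1_n\rangle|\le\nu,\qquad K(v)\ge K-\nu.$$
Let $X=\Gamma^\top\mathrm{diag}(v)\Gamma$. It differs from a compression of $Q(w)$ by a matrix of rank at most $s$. Hence $\lambda_s(Q(w))\ge\lambda_{2s}(X)$. We use $t\le sk$ throughout.

**Step 1: the trace and the top singular values are small.** Fix a symmetric $Z$ with $\|Z\|\le1$. Diagonalize it and apply item 4 of Fact A.1 with $\tau=10sk$. Except with probability $2e^{-10sk}$,
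$$|\langle Z,X\rangle|\le k\nu+C\big(\sqrt{sk}\cdot\sqrt k\,\|v\|_2+sk\|v\|_\infty\big)\le Ck\nu.$$
Use this for $Z=I$, and for the symmetric part of each $UV^\top$, where $U$ and $V$ range over a $1/4$-net of the spectral unit ball of $\mathbb R^{(k-1)\times2s}$. There are at most $9^{4sk}$ such pairs.

The sum of the $2s$ largest singular values of $X$ is the maximum of $\langle UV^\top,X\rangle$ over that ball. By bilinearity, it is at most twice the maximum over the net. So except with probability $4e^{-t}$, this sum and $|\mathrm{tr}X|$ are both at most $Ck\nu$.

**Step 2: the nuclear norm is large.** Let $\Gamma',\Gamma''$ be disjoint blocks of $\lfloor(k-1)/2\rfloor$ columns of $\Gamma$, and let $B=\mathrm{diag}(v)\Gamma'$. By Lemma D.1 and Gaussian concentration, except with probability $2e^{-t}$,
$$\|B\|_*\ge c\sqrt kK-C\sqrt k\,\nu,\qquad\|B\|_F\le\sqrt k\|v\|_2+\sqrt{2t}\,\|v\|_\infty\le C\sqrt{k/s}\;\nu.$$
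Since $B$ has rank at most $k$, its singular value vector satisfies $K(\sigma)=\|B\|_*$. Apply Lemma D.1 again, conditionally on $\Gamma'$. As $B^\top\Gamma''$ is a submatrix of $X$,
$$\|X\|_*\ge\|B^\top\Gamma''\|_*\ge ckK-Ck\nu.$$

**Step 3: conclusion.** The positive eigenvalues of $X$ sum to $(\|X\|_*+\mathrm{tr}X)/2$. By Steps 1 and 2, those beyond the first $2s$ still sum to at least $ckK-Ck\nu$. For large $C_2$, this is at least $ckK/2$. There are fewer than $k$ of them, so $\lambda_{2s}(X)\ge cK/2$. ∎

## E Hessian is Indefinite

*Proof of Theorem 5.1.* Assume $\mathcal E$, the conclusion of Lemma B.1, and the conclusions of Lemmas C.2 and D.2 for every pair in $\mathcal N$. The total failure probability is at most $e^{-ck}+n^{-d}+Ce^{-t/2}$, which is $e^{-\Omega(k)}$.

Let $w=w(x,r)$. The case $w=0$ is trivial, so rescale to $\|w\|_\infty=1$. Lemma B.1, applied to $-w$, gives a net vector $\widetilde w$ with $\|w+\widetilde w\|_\infty\le n^{-6}$. Then $|\langle\widetilde w,\mathbf 1_n\rangle|\le n^{-5}$, and each of
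$$\|w+\widetilde w\|_2,\qquad\|G^\top(w+\widetilde w)\|_2,\qquad\|Q(w)+Q(\widetilde w)\|$$
is at most $n^{-3}$. Let $C_3$ be a large absolute constant, chosen before $C_0$.

Suppose $K(\widetilde w)\le C_3\sqrt s\,\|\widetilde w\|_2$. By Lemma C.2 and (6),
$$\|G^\top\widetilde w\|_2\ge\Big(\sqrt{k/2}-CC_3\sqrt{st\ell/k}-1\Big)\|\widetilde w\|_2\ge3\|\widetilde w\|_2$$
when $C_0$ is large. Hence $\|G^\top w\|_2\ge2\|w\|_2$.

Otherwise, Lemma D.2 gives $\lambda_s(Q(\widetilde w))\ge3\|\widetilde w\|_2$. Hence $v^\top Q(w)v\le-2\|w\|_2$ for all unit vectors $v$ in some $s$-dimensional subspace. Since $s\ge2m+2$, this subspace meets $N_S(x)$ nontrivially. ∎

## References

- [AKLM21] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. *JMLR*, 2021.
- [AS04] A. Agrachev, Y. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.
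- [BVB16] N. Boumal, V. Voroninski, A. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*, 2016.
- [DLS23] Y. Deng, Z. Li, Z. Song. Attention scheme inspired softmax regression. arXiv, 2023.
- [DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- [DSX23] Y. Deng, Z. Song, S. Xie. Convergence of two-layer regression with nonlinear units. arXiv, 2023.
- [DT05] D. Donoho, J. Tanner. Neighborliness of randomly projected simplices in high dimensions. *PNAS*, 2005.
- [GBB26] S. Gabet, E. Boursier, C. Boyer. Softmax attention on Gaussian mixtures: linear when it can, selective when it must. arXiv:2610.11798.
- [GSB26] G. Goel, M. Soltanolkotabi, P. Bartlett. Training dynamics of softmax self-attention: fast global convergence via preconditioning. arXiv:2603.01514.
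- [HW87] D. Haussler, E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- [LKB25] E. Levin, J. Kileel, N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. *Math. Program.*, 2025.
- [LMA+25] M. Q. Lin et al. Rethinking the global convergence of softmax policy gradient with linear function approximation: the case of multi-armed bandits. arXiv:2505.03155.
- [LSWY23] Z. Li, Z. Song, Z. Wang, J. Yin. Local convergence of approximate Newton method for two layer nonlinear regression. arXiv, 2023.
- [MHR19] S. Müller, J. Hofbauer, G. Regensburger. On the bijectivity of families of exponential/generalized polynomial maps. *SIAM J. Appl. Algebra Geom.*, 2019.
- [MS23] A. Montanari, E. Subag. Solving overparametrized systems of random equations: I. Model and algorithms for approximate solutions. arXiv, 2023.
- [MXSS20] J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.
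- [NP06] Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.
- [SC16] D. Soudry, Y. Carmon. No bad local minima: data independent training error guarantees for multilayer neural networks. arXiv:1605.08361.
- [TLTO23] D. A. Tarzanagh, Y. Li, C. Thrampoulidis, S. Oymak. Transformers as support vector machines. arXiv:2308.16898.
- [VBB19] L. Venturi, A. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- [VSP+17] A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.
- [XRM20] P. Xu, F. Roosta, M. Mahoney. Newton-type methods for non-convex optimization under inexact Hessian information. *Math. Program.*, 2020.
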